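# Reversal of Migration and an Extremal Property of the Symmetrical Process in a Pest-Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pest population with linear damage changes through the immigration and emigration of groups of finite mean size, and is controlled by total catastrophes at a bounded rate. We solve the average-cost optimality equation and ask how the optimal control limit depends on the direction of migration. It is proved that exchanging immigration and emigration leaves the limit unchanged when the two problems are compared at equal saving over permanent control. At equal prices of control, the limit changes by at most a constant independent of the price. Among all processes with a given total migration rate, the simple symmetrical process has the smallest limit at equal saving; among symmetrical processes this also holds at equal prices. If catastrophes are instantaneous, the invariance and the extremal property hold at equal prices for all these processes.

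## 1. Introduction

In many Markov decision processes it is optimal to act exactly when the state reaches a critical number. The existence of such a control-limit policy can often be deduced from monotonicity. It is harder to say how the critical number depends on the law of the process, since that number balances the present damage against all the future consequences of waiting.

The control of a pest population through total catastrophes is a standard setting for this question. Kyriakidis and Abakuks [1] treated a simple immigration-birth process. Economou [2] and Kyriakidis and Dimitrakos [3] treated immigration in groups. Kyriakidis [4] proved that a control-limit policy is optimal when single pests immigrate and emigrate. In [5] he solved the optimality equation explicitly for linear damage and equal immigration and emigration rates, using the theory of Bather [6]. For unequal rates, [5] gives only a condition under which the critical number is one. Related problems arise for stochastic clearing systems. Stidham [7] determined optimal clearing levels, and Kella, Perry, and Stadje [8] computed the costs of several clearing policies for a reflected Brownian motion with upward jumps. Christensen and Sohr [9] solved average-cost impulse control problems for Lévy processes with positive mean and no reflection.

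In the present paper we ask what happens to the critical number when immigration and emigration are exchanged, and whether the symmetrical case of [5] is distinguished by anything besides its tractability. The exchange can turn a population that grows without bound into one that is usually absent, so one might expect the optimal policy to change completely. It does not. We allow groups of arbitrary size in both directions, assume finite mean group sizes and linear damage, and prove the following.

1. A process and its reversal have the same critical number whenever optimal control saves the same amount, in the two problems, over running the catastrophe mechanism permanently. At equal prices the two critical numbers differ by at most an explicit constant, although both tend to infinity with the price.
2. For a given total migration rate and a given saving, the process of [5] has the smallest critical number. At equal prices it has the smallest critical number among symmetrical processes, and it is within an explicit constant of the smallest among all processes.
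3. If catastrophes are instantaneous, the invariance and the extremal property hold exactly at equal prices. The critical number is then the sum of the minimum average costs of the process and its reversal, rounded up.

These comparisons are the main contribution, and we have not found them in the literature, even for groups of size one. They rest on an explicit solution of the optimality equation for two-sided group migration.

Several of the tools are borrowed. The prices at which consecutive control-limit policies tie are indices in the sense of Whittle [10]. Working with the increments of the relative values is the discrete form of the differentiation in the initial state used by Noba and Yamazaki [11]. The alternating random walk built from Wiener–Hopf factors appears in Albrecher and Ivanovs [12]. The second result is a discrete relative of the Saint-Venant inequality for torsional rigidity, proved by Pólya [13].

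The model is given in Section 2, and its optimality equation is solved in Section 3. Reversal is studied in Section 4 and the extremal property in Section 5. Section 6 deals with instantaneous catastrophes, Section 7 gives closed formulas and numerical values, and Section 8 summarizes the results.

## 2. The Model

Groups of $j\ge1$ pests immigrate at rate $\lambda_j$ and emigrate at rate $\mu_j$. If fewer than $j$ pests are present at an emigration of size $j$, all of them leave. We assume throughout that

$$
\sum_{j\ge1}(\lambda_j+\mu_j)=2\nu>0,\qquad \sum_{j\ge1}j(\lambda_j+\mu_j)<\infty. \tag{2.1}
$$

The controller chooses the rate $u\in[0,1]$ of total catastrophes, possibly as a function of the whole past. The transitions of the population size $X_t$ are

| Transition | Rate |
|---|---|
| $i\to i+j$ | $\lambda_j$ |
| $i\to (i-j)^+$ | $\mu_j$ |
| $i\to0$ | $u$ |

The cost per unit time is $i+ku$, where $k\ge0$ is called the *price*. If $C(t)$ is the expected cost in $[0,t]$, the average cost is $\limsup C(t)/t$. Its minimum is denoted by $g(k)$. The control-limit policy $P_x$, $x\ge1$, takes $u=1$ in states $i\ge x$ and $u=0$ otherwise.

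The *reversed process* is obtained by exchanging $\lambda_j$ and $\mu_j$ for every $j$, and its quantities carry a hat. A process is *symmetrical* if $\lambda_j=\mu_j$ for all $j$. The *simple symmetrical process* of [5] has $\lambda_1=\mu_1=\nu$, and its quantities carry the superscript $\circ$.

Permanent control, $u\equiv1$, requires no observation of the population. We shall see that it is optimal when $k=0$, so its average cost is $g(0)+k$. We call

$$
s(k)=g(0)+k-g(k) \tag{2.2}
$$

the *saving*. It is the amount per unit time that is gained by observing the population and acting optimally.

Write

$$
\mathcal Lh_i=\sum_j\lambda_j(h_{i+j}-h_i)+\sum_j\mu_j\big(h_{(i-j)^+}-h_i\big).
$$

With $h_0=0$, the optimality equation is

$$
g=i+\mathcal Lh_i+\min\{0,\,k-h_i\},\qquad i\ge0. \tag{2.3}
$$

## 3. Solution of the Optimality Equation

Consider the random walk whose step is $j$ with probability $\lambda_j/(2\nu)$ and $-j$ with probability $\mu_j/(2\nu)$. Let $\varphi(z)$ be the generating function of its step, and put $q=2\nu/(1+2\nu)$. The Wiener–Hopf factorization (Feller [14], Section XVIII.3) states that, for $|z|=1$,

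$$
1-q\varphi(z)=c\Big(1-\sum_{j\ge1}\chi_j^+z^j\Big)\Big(1-\sum_{j\ge1}\chi_j^-z^{-j}\Big).
$$

Here $c>0$ is a constant, and $\chi_j^\pm$ is the expectation of $q^\tau$ on the event that the walk, started at zero, first enters $\pm\{1,2,\dots\}$ at the point $\pm j$, with $\tau$ the time of entry. Dividing by the value at $z=1$ gives

$$
1+\sum_j\lambda_j(1-z^j)+\sum_j\mu_j(1-z^{-j})=A(z)B(1/z), \tag{3.1}
$$

where

$$
A(z)=1+\sum_ja_j(1-z^j),\qquad B(z)=1+\sum_jb_j(1-z^j).
$$

The numbers $a_j,b_j$ are nonnegative and have finite sums $a,b$. Reversal exchanges $A$ and $B$. We use a bar for tail sums, so that $\bar a_i=\sum_{j\ge i}a_j$.

The functions $1/A$ and $1/B$ are the generating functions of random variables $\xi,\eta\ge0$. Explicitly, $\xi$ is a sum of $N$ independent variables with law $a_j/a$, where

$$
\Pr(N\ge n)=\big(a/(1+a)\big)^n,
$$

and similarly for $\eta$. Both variables have an atom at zero, and by (3.1) they are not both identically zero.

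Define matrices indexed by $\{1,2,\dots\}$ by

$$
H(i,i)=2\nu,\qquad H(i,i+j)=-\lambda_j,\qquad H(i+j,i)=-\mu_j,
$$

$$
U(i,l)=\Pr(\xi=l-i),\qquad D(i,l)=\Pr(\eta=i-l).
$$

The inverses $U^{-1}$ and $D^{-1}$ are the upper and lower triangular Toeplitz matrices formed from the coefficients of $A$ and $B$. All these matrices have uniformly bounded absolute row and column sums, so they may be multiplied freely and applied to bounded or summable vectors. Comparing coefficients in (3.1), we obtain

$$
I+H=U^{-1}D^{-1}. \tag{3.2}
$$

If $\mathbf 1$ is a vector of ones, then

$$
U\mathbf 1=\mathbf 1,\quad \mathbf 1^TD=\mathbf 1^T,\quad \mathbf 1^TU^{-1}=(\mathbf 1+\bar a)^T,\quad D^{-1}\mathbf 1=\mathbf 1+\bar b,\quad \mathbf 1^TH=\bar\lambda^T. \tag{3.3}
$$

Multiplying (3.2) by $\mathbf 1^T$ on the left and by $D$ on the right gives

$$
\bar\lambda^TD=\bar a^T,\qquad\text{and hence}\qquad E\xi=\sum_i\bar a_i=\bar\lambda^TD\mathbf 1<\infty. \tag{3.4}
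$$

A subscript $x$ on a matrix denotes its upper left $x\times x$ block. Each of $U_x,D_x$ is a convex combination of powers of a nilpotent shift, with positive weight on the identity. Its Euclidean norm is therefore at most one. If the corresponding variable is not identically zero, the norm is less than one: by strict convexity, a vector whose norm is preserved would be fixed by a positive power of the shift. We can therefore define $k_0=s_0=0$ and, for $x\ge1$,

$$
k_x=\sum_{n\ge0}\mathbf 1^T(D_xU_x)^nD_x\mathbf 1,\qquad s_x=\sum_{n\ge1}\mathbf 1^T(U_xD_x)^n\mathbf 1. \tag{3.5}
$$

The terms have a simple meaning. To a product $\Pi$ of factors $U_x$ and $D_x$, associate a walk with independent steps, distributed as $\xi$ for each $U_x$ and as $-\eta$ for each $D_x$. Let $R$ be its maximum minus its minimum, the starting point included. Counting the starting points for which the walk stays in $\{1,\dots,x\}$ gives

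$$
\mathbf 1^T\Pi\mathbf 1=E(x-R)^+. \tag{3.6}
$$

Since $\Pr(R=0)>0$, both $k_x$ and $s_x$ increase strictly to infinity.

**Lemma 3.1.** *For each $x\ge0$, equation (2.3) with $k=k_x$ has a solution in which $g=E\xi+k_x-s_x$, and $h$ is strictly increasing with bounded increments, $h_0=0$, and $h_x=k_x$.*

*Proof.* Let $w$ be the vector whose first $x$ entries are $\sum_{n\ge0}(D_xU_x)^nD_x\mathbf 1$ and whose other entries are zero. Put

$$
m=D(\mathbf 1+Uw).
$$

This vector is positive and bounded. Its first $x$ entries are $D_x\mathbf 1+D_xU_xw=w$. By (3.2) we have $(I+H)m=\mathbf 1+w$, that is,

$$
(Hm)_i+m_i1_{\{i>x\}}=1,\qquad i\ge1. \tag{3.7}
$$

Let $h_i=m_1+\dots+m_i$. Then $h_x=k_x$, and the definition of $\mathcal L$ gives

$$
\mathcal Lh_i-\mathcal Lh_{i-1}=-(Hm)_i,\qquad i\ge1. \tag{3.8}
$$

By (3.7) and (3.8), the quantity $i+\mathcal Lh_i-(h_i-k_x)^+$ does not depend on $i$. Its value at $i=0$ is $\sum_j\lambda_jh_j=\bar\lambda^Tm$. Using (3.3) and (3.4), we find

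$$
\bar\lambda^Tm=E\xi+\bar a^TUw=E\xi+\mathbf 1^Tw-\mathbf 1^TUw=E\xi+k_x-s_x. \tag{3.9}
$$

This proves the lemma. $\square$

**Proposition 3.2.** *If $k_{x-1}\le k\le k_x$, then $P_x$ is optimal among all policies. Moreover, $g(0)=E\xi$, and the saving is linear on each interval $[k_{x-1},k_x]$, with $s(k_x)=s_x$. If the uncontrolled process can reach every state from zero and $k_{x-1}<k<k_x$, then no other control-limit policy is optimal.*

*Proof.* The solutions given by Lemma 3.1 for $x-1$ and for $x$ both satisfy

$$
g=i+\mathcal Lh_i+(k-h_i)1_{\{i\ge x\}},\qquad h_i\le k\ \ (i<x),\qquad h_i\ge k\ \ (i\ge x).
$$

These conditions are preserved by convex combinations of $(g,h,k)$. We thus obtain a solution of (2.3) for every $k\in[k_{x-1},k_x]$. For interior values of $k$, the inequalities are strict.

Under any policy, $X_t$ is at most $X_0$ plus the number of immigrants, which has finite mean. Dynkin's formula gives

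$$
C(t)+Eh_{X_t}-h_{X_0}=gt+E\int_0^t\Delta(X_r,u_r)\,dr, \tag{3.10}
$$

where $\Delta(i,u)=u(k-h_i)-\min\{0,k-h_i\}\ge0$. Choose $K>0$ with $0\le h_i\le Ki$. Since $C'(t)\ge EX_t$ almost everywhere, (3.10) implies $C(t)+KC'(t)\ge gt$. Integration gives $C(t)\ge g(t-K)$. Under $P_x$ we have $\Delta=0$, so $C(t)\le gt+h_{X_0}$. Hence $P_x$ is optimal and $g=g(k)$. The statements about $g(0)$ and $s$ now follow from Lemma 3.1.

For the last statement, consider $P_y$ with $y\ne x$. Under this policy,

$$
\frac d{dt}EX_t\le\sum_jj\lambda_j+y-EX_t,
$$

so $EX_t$ is bounded. The chain is irreducible and hence positive recurrent. Since $\Delta>0$ in the state $\min\{x,y\}$, (3.10) shows that its average cost exceeds $g$. $\square$

The saving is thus a continuous, strictly increasing map of $[0,\infty)$ onto itself. We define the *critical number* by

$$
x^*(k)=\min\{x\ge1:k\le k_x\}=\min\{x\ge1:s(k)\le s_x\}. \tag{3.11}
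$$

## 4. Reversal of Migration

Reversal exchanges $\xi$ and $\eta$, so that

$$
\hat U_x=D_x^T,\qquad \hat D_x=U_x^T. \tag{4.1}
$$

**Lemma 4.1.** *For every $x\ge1$,*

$$
k_x\le x+s_x\le \hat k_{x+\lceil g(0)\rceil}.
$$

*Proof.* The column sums of $D_x$ are at most one. Hence

$$
k_x=\sum_{n\ge0}\mathbf 1^TD_x(U_xD_x)^n\mathbf 1\le\sum_{n\ge0}\mathbf 1^T(U_xD_x)^n\mathbf 1=x+s_x.
$$

By (3.6), $x+s_x=\sum_{n\ge0}E(x-R_n)^+$, where $R_n$ is the range associated with $n$ pairs of upward and downward steps, and $R_0=0$. Transposition and (4.1) give

$$
\hat k_y=\sum_{n\ge0}\mathbf 1^T(U_yD_y)^nU_y\mathbf 1.
$$

The additional step $\xi$ is independent of $R_n$ and increases the range by at most $\xi$. By Jensen's inequality,

$$
\hat k_y\ge\sum_{n\ge0}E(y-R_n-\xi)^+\ge\sum_{n\ge0}E(y-E\xi-R_n)^+.
$$

Take $y=x+\lceil E\xi\rceil$ and recall that $E\xi=g(0)$. $\square$

**Proposition 4.2.** *Every process satisfying (2.1) has the following properties.*

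*(i) For all $x$, $\hat s_x=s_x$. Consequently,*

$$
s(k)=\hat s(k')\quad\Longrightarrow\quad x^*(k)=\hat x^*(k').
$$

*(ii) For every price $k$,*

$$
-\lceil\hat g(0)\rceil\le\hat x^*(k)-x^*(k)\le\lceil g(0)\rceil. \tag{4.2}
$$

*Proof.* By (4.1), $\hat U_x\hat D_x=(U_xD_x)^T$. Part (i) follows from (3.5) and (3.11).

If $x=x^*(k)$, then Lemma 4.1 gives $k\le k_x\le\hat k_{x+\lceil g(0)\rceil}$. This is the upper bound in (4.2). The lower bound is the upper bound for the reversed process. $\square$

*Remark 4.3.* The bounds (4.2) can be attained. Let the only nonzero rate be $\lambda_1=n$, a positive integer. Then $D=I$, $g(0)=n$, and

$$
\hat k_x=s_x=\mathbf 1^TH_x^{-1}\mathbf 1=\frac{x(x+1)}{2n},\qquad k_x=x+s_x.
$$

For $x>n(n-1)/2$ we have $\hat k_{x+n-1}<k_x$. Hence $\hat x^*(k_x)-x^*(k_x)=n$. Exchanging the two processes gives equality in the lower bound.

## 5. The Extremal Property of the Simple Symmetrical Process

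Let $L>0$ be defined by $L(1+L)=\nu$. In the notation of [5], $L=\rho/(1-\rho)$. Comparing the constant terms in (3.1), we obtain

$$
2\nu=a+b+ab+\sum_ja_jb_j\le a+b+2ab\le(a+b)+\tfrac12(a+b)^2.
$$

Therefore

$$
a+b\ge2L,\qquad\text{with equality only if }a=b. \tag{5.1}
$$

For the simple symmetrical process, $a_1=b_1=L$ and the other coefficients vanish. Thus $\xi^\circ$ is geometric with mean $g^\circ(0)=L$.

We need an inequality for quadratic forms. For $\beta\ge1$, put $N_n=\sum_{i=1}^ni^2$ and

$$
T_n(\beta)=\min_c\Big\{\beta c^2+\sum_{i=1}^n(i-c)^2\Big\}=N_n-\frac{n^2(n+1)^2}{4(n+\beta)}. \tag{5.2}
$$

In particular, $T_n(1)=n(n+1)(n+2)/12$. For a real sequence $f_1,f_2,\dots$ that vanishes beyond $x$, put

$$
Q_j(f)=\sum_{i=1}^x(f_i-f_{i+j})^2+\frac{f_1^2}{\beta}.
$$

**Lemma 5.1.** *For all $j\ge1$,*

$$
(\mathbf 1^Tf)^2\le T_x(\beta)\,Q_j(f). \tag{5.3}
$$

*For $j=1$, equality holds for some $f\ne0$. If $j\ge2$, $x\ge2$, and $f\ne0$, the inequality is strict.*

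*Proof.* Put $\delta_i=f_i-f_{i+j}$ for $1\le i\le x$. Then $\mathbf 1^Tf=\sum_i\lceil i/j\rceil\delta_i$ and $f_1=\sum_{i\equiv1}\delta_i$, where congruences are modulo $j$. For any $c$,

$$
\mathbf 1^Tf=cf_1+\sum_{i\equiv1}(\lceil i/j\rceil-c)\delta_i+\sum_{i\not\equiv1}\lceil i/j\rceil\delta_i.
$$

Let $n_1\ge n_2\ge\cdots$ be the sizes of the nonempty residue classes of $1,2,\dots$ in $\{1,\dots,x\}$. The Cauchy–Schwarz inequality, with the best choice of $c$, gives

$$
(\mathbf 1^Tf)^2\le\Big(T_{n_1}(\beta)+\sum_{r\ge2}N_{n_r}\Big)Q_j(f). \tag{5.4}
$$

If $j=1$ or $x=1$, this is (5.3). For $j=1$, equality holds when $\delta_i=i-c$ and $c=x(x+1)/(2(x+\beta))$, because then $f_1=\beta c$.

For the remaining cases it suffices to prove that

$$
T_{n+p}(\beta)-T_n(\beta)>N_p,\qquad 1\le p\le n, \tag{5.5}
$$

since the classes in (5.4) can then be joined to the first one in turn. The derivative

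$$
T_n'(\beta)=\Big(\frac{n(n+1)}{2(n+\beta)}\Big)^2
$$

increases with $n$. So the left side of (5.5) is smallest at $\beta=1$. As $T_n(1)$ is convex in $n$, that side is at least

$$
T_{2p}(1)-T_p(1)=\frac{p(p+1)(7p+2)}{12}>\frac{p(p+1)(4p+2)}{12}=N_p.\qquad\square
$$

We also use the following identity. It holds for any matrix $G$ with absolutely summable rows and columns and any finitely supported $f$, as is seen by expanding the squares:

$$
f^TGf=-\frac12\sum_{i\ne l}G(i,l)(f_i-f_l)^2+\frac12\sum_i(G\mathbf 1+G^T\mathbf 1)_if_i^2. \tag{5.6}
$$

**Proposition 5.2.** *Let $\beta=1+L$. For the simple symmetrical process,*

$$
s_x^\circ=\frac{T_x(\beta)}{\nu},\qquad k_x^\circ=s_x^\circ+\frac{x(x+1)}{2(x+\beta)}. \tag{5.7}
$$

*Let $x^\circ(k)$ be its critical number. Every process satisfying (2.1) with the same $\nu$ has the following properties.*

*(i) For all $x$, $s_x\le s_x^\circ$. For $x\ge2$, equality holds only for the simple symmetrical process. Consequently,*

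$$
s(k)=s^\circ(k')\quad\Longrightarrow\quad x^*(k)\ge x^\circ(k').
$$

*(ii) For every price $k$, $x^*(k)\ge x^\circ(k)-\lceil L\rceil$.*

*(iii) If the process is symmetrical, then $k_x\le k_x^\circ$ for all $x$. Hence $x^*(k)\ge x^\circ(k)$ for every price $k$.*

*Proof.* (i) Multiply the factors in (3.2) in the opposite order, and put

$$
M=D^{-1}U^{-1}-I.
$$

By triangularity, $M_x=(U_xD_x)^{-1}-I$. Therefore

$$
M_x^{-1}=\sum_{n\ge1}(U_xD_x)^n,\qquad s_x=\mathbf 1^TM_x^{-1}\mathbf 1. \tag{5.8}
$$

Let $A_n,B_n$ be the coefficients of $A,B$. The $(i,l)$ entry of $D^{-1}U^{-1}$ is the sum of $B_{i-r}A_{l-r}$ over $1\le r\le\min\{i,l\}$. By (3.1), the corresponding entry of $I+H$ is the same sum over all integers $r\le\min\{i,l\}$. Hence

$$
M(i,l)=H(i,l)-\sum_{r\ge0}b_{i+r}a_{l+r}\le H(i,l). \tag{5.9}
$$

By (3.3), $M\mathbf 1=\bar b$ and $M^T\mathbf 1=\bar a$. Now apply (5.6), and use (5.1), the relation $L=\nu/\beta$, and Lemma 5.1. For every $f$ vanishing beyond $x$,

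$$
\begin{aligned}
f^TMf&\ge\sum_j\frac{\lambda_j+\mu_j}{2}\sum_{i=1}^x(f_i-f_{i+j})^2+\frac{a+b}{2}f_1^2\\
&\ge\sum_j\frac{\lambda_j+\mu_j}{2}\,Q_j(f)\ \ge\ \frac{\nu}{T_x(\beta)}(\mathbf 1^Tf)^2.
\end{aligned}\tag{5.10}
$$

For $f=M_x^{-1}\mathbf 1$, both $f^TMf$ and $\mathbf 1^Tf$ equal $s_x$. Thus $s_x\le T_x(\beta)/\nu$.

For the simple symmetrical process, $M$ is symmetric and $f^TMf=\nu Q_1(f)$. Therefore

$$
s_x^\circ=\max_{f\ne0}\frac{(\mathbf 1^Tf)^2}{\nu Q_1(f)}=\frac{T_x(\beta)}{\nu}.
$$

Suppose that $s_x=s_x^\circ$ for some $x\ge2$. The vector $M_x^{-1}\mathbf 1$ is positive, so equality in (5.10) forces $\lambda_j=\mu_j=0$ for $j\ge2$, and also $a=b$. Then (3.1) gives $\lambda_1=a(1+b)=\mu_1$.

(ii) By part (i) and two applications of Lemma 4.1,

$$
k_x\le x+s_x\le x+s_x^\circ\le k^\circ_{x+\lceil L\rceil}.
$$

Take $x=x^*(k)$.

(iii) Here $\xi$ and $\eta$ have the same law. Let $J$ be the matrix that reverses the order of $x$ coordinates, and put $V=U_xJ$. Then

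$$
V(i,l)=\Pr(\xi=x+1-i-l),
$$

so $V$ is symmetric, and its norm is less than one. Since $D_x=JU_xJ$, we have $D_x=JV$ and $U_xD_x=V^2$. By (3.5), $k_x$ and $s_x$ are the sums of $\mathbf 1^TV^n\mathbf 1$ over odd and over positive even $n$, respectively. Consequently,

$$
x-k_x+s_x=\mathbf 1^T(I+V)^{-1}\mathbf 1=\max_v\{2\,\mathbf 1^Tv-v^Tv-v^TVv\}. \tag{5.11}
$$

Take $v_i=(i+L)/(x+\beta)$. The lack of memory of $\xi^\circ$ gives $E[n-\xi^\circ+L;\ \xi^\circ\ge n]=0$ for $n\ge0$. It follows that

$$
(V^\circ v)_i=\frac{x+1-i}{x+\beta}=1-v_i.
$$

Thus $v$ is the maximizer in (5.11) for the simple symmetrical process. This gives the second formula in (5.7).

For the given process, $v^TVv=E\Phi(\xi)$, where

$$
\Phi(n)=\sum_{\substack{i,l\ge1\\ i+l=x+1-n}}v_iv_l,\qquad n\ge0.
$$

The function $\Phi$ is nonincreasing, because $v$ is positive and increasing. By (5.1) we have $a\ge L$. The representation of $\xi$ as a geometric sum of positive integers then shows that $\xi$ is stochastically at least as large as $\xi^\circ$. Hence $v^TVv\le v^TV^\circ v$, and (5.11) gives

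$$
k_x-s_x\le k_x^\circ-s_x^\circ.
$$

Adding the inequality of part (i) completes the proof. $\square$

*Remark 5.3.* Symmetry cannot be omitted from (iii). For simple immigration at rate $2\nu$ we have $k_1=1+1/(2\nu)$, so $x^*(1)=1$. If $\nu>1$, then

$$
k_1^\circ=\frac{1+L}{L(2+L)}<1,
$$

so $x^\circ(1)\ge2$. This agrees with the first column of Table 1 in [5].

## 6. Instantaneous Catastrophes

In this section only, the controller can cause a catastrophe at any moment, and pays $k$ for each one. The policy $P_x$ causes one as soon as the population size is at least $x$. The symbols $g$ and $x^*$ refer to this problem.

Let $m=H_x^{-1}\mathbf 1$. Its entries are the mean exit times from $\{1,\dots,x\}$ of the continuous-time walk on the integers with jump rates $\lambda_j,\mu_j$. Put

$$
\kappa_0=0,\qquad \kappa_x=\mathbf 1^TH_x^{-1}\mathbf 1,\qquad x^*(k)=\min\{x\ge1:k\le\kappa_x\}.
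$$

The mean exit times do not decrease as the interval grows, and each is at least $1/(2\nu)$. Hence $\kappa_x$ increases strictly to infinity.

**Proposition 6.1.** *Assume (2.1). If $\kappa_{x-1}\le k\le\kappa_x$, then $P_x$ is optimal. For every $k>0$,*

$$
x^*(k)=\hat x^*(k)=\big\lceil g(k)+\hat g(k)\big\rceil. \tag{6.1}
$$

*Moreover, in comparison with the simple symmetrical process having the same $\nu$,*

$$
\kappa_x\le\kappa_x^\circ=\frac{x(x+1)(x+2)}{12\nu},\qquad x^*(k)\ge x^\circ(k),\qquad g(k)+\hat g(k)\ge2g^\circ(k). \tag{6.2}
$$

*Proof.* Extend $m$ by zero and let $h_i=m_1+\dots+m_i$. Then $h_i=\kappa_x$ for $i\ge x$. By (3.8), $i+\mathcal Lh_i$ equals $\bar\lambda^Tm$ for $i\le x$ and is larger for $i>x$.

Take the convex combination of these solutions for $x-1$ and $x$ that corresponds to $k$. We obtain $g$ and $h$, with $h_0=0$, such that

$$
0\le h_i\le k,\ \text{ with }h_i=k\text{ for }i\ge x,
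$$

$$
i+\mathcal Lh_i\ge g,\ \text{ with equality for }i<x.
$$

A catastrophe in state $i$ lowers $h$ by $h_i\le k$. Dynkin's formula therefore gives $C(t)\ge gt-k$ for every policy, and $C(t)\le gt+k$ for $P_x$. Hence $P_x$ is optimal. Also, $g$ is linear between the points $\kappa_x$, and $g(\kappa_x)=\bar\lambda^Tm$.

Since $\hat H_x=H_x^T=JH_xJ$, we have $\hat\kappa_x=\kappa_x$ and $\hat m_i=m_{x+1-i}$. The $i$th column sum of $H_x$ is $\bar\lambda_i+\bar\mu_{x+1-i}$. Thus

$$
x=\mathbf 1^TH_xm=\sum_{i=1}^x\bar\lambda_im_i+\sum_{i=1}^x\bar\mu_i\hat m_i=g(\kappa_x)+\hat g(\kappa_x). \tag{6.3}
$$

By linearity between these points, (6.1) follows.

Finally, apply (5.6) to $H$, for which $H\mathbf 1=\bar\mu$ and $H^T\mathbf 1=\bar\lambda$. With $\beta=1$, it gives

$$
f^THf\ge\sum_j\tfrac12(\lambda_j+\mu_j)Q_j(f),
$$

with equality for the simple symmetrical process. The argument following (5.10) yields $\kappa_x\le T_x(1)/\nu=\kappa_x^\circ$. The other two inequalities in (6.2) follow from this and (6.3). $\square$

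*Remark 6.2.* The slope of $g$ is the frequency of catastrophes. The difference $\kappa_x-\kappa_{x-1}$ is the mean time needed for the range of the walk to reach $x$. Taking differences in (6.3) therefore recovers the classical relation between the reciprocal average run lengths of one-sided and two-sided cusum procedures (see Siegmund [15], Chapter II). For a symmetrical process, (6.1) gives $x^*-1<2g\le x^*$. The first of these inequalities is the counterpart of (4.12) in [5].

## 7. Numerical Results

We return to the model of Section 2. Suppose that all groups have size one, with $\lambda_1=\lambda>0$ and $\mu_1=\mu$. This is the case considered in Section 6 of [5]. Equation (3.1) gives $\lambda=a(1+b)$ and $\mu=b(1+a)$, so that

$$
b=\tfrac12\Big(\sqrt{(\lambda-\mu)^2+2(\lambda+\mu)+1}-1-\lambda+\mu\Big),\qquad a=b+\lambda-\mu.
$$

Let $f=M_x^{-1}\mathbf 1$, $f_{x+1}=0$, and $\delta_i=f_i-f_{i+1}$. By (5.9),

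$$
\lambda\delta_1+bf_1=1,\qquad \lambda\delta_i-\mu\delta_{i-1}=1\quad(2\le i\le x).
$$

With $\alpha=\mu/\lambda$ and $p_i=1+\alpha+\dots+\alpha^{i-1}$, the solution is $\lambda\delta_i=p_i-bf_1\alpha^{i-1}$. Now $f_1=\sum\delta_i$ and $s_x=\sum i\delta_i$. In (3.9) we have $Uw=f$, so $k_x-s_x=af_1$. Therefore

$$
f_1=\frac{\sum_{i=1}^xp_i}{\lambda+bp_x},\qquad s_x=\frac1\lambda\sum_{i=1}^xi\big(p_i-bf_1\alpha^{i-1}\big),\qquad k_x=s_x+af_1. \tag{7.1}
$$

The condition $k\le k_1=(1+a)/(\lambda+b)$ is condition (6.5) of [5]. Formula (7.1) supplies the critical number at every other price.

Table 1 compares processes with total migration rate 4. For the last process, $U_x$ and $D_x$ split over the odd and even states, so its entries are sums of two values from (5.7).

**Table 1:** The numbers $s_x$ and $k_x$ for $2\nu=4$.

| $x$ | $\lambda_1=\mu_1=2$: $\ s_x^\circ,\ k_x^\circ$ | $\lambda_1=3,\ \mu_1=1$: $\ s_x,\ k_x$ | $\lambda_1=1,\ \mu_1=3$: $\ s_x,\ k_x$ | $\lambda_2=\mu_2=2$: $\ s_x,\ k_x$ |
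|---|---|---|---|---|
| 1 | 0.333, 0.667 | 0.303, 1.000 | 0.303, 0.394 | 0.333, 0.667 |
| 2 | 1.375, 2.125 | 1.107, 2.686 | 1.107, 1.255 | 0.667, 1.333 |
| 3 | 3.400, 4.600 | 2.445, 4.976 | 2.445, 2.621 | 1.708, 2.792 |
| 4 | 6.667, 8.333 | 4.311, 7.823 | 4.311, 4.500 | 2.750, 4.250 |
| 5 | 11.429, 13.571 | 6.695, 11.200 | 6.695, 6.889 | 4.775, 6.725 |

The second and third processes have the same $s_x$, although one is transient without control and the other is positive recurrent. In every row, $s_x$ is largest for the simple symmetrical process. The prices $k_x$ of the first two processes change order between $x=3$ and $x=4$, while their savings remain ordered.

## 8. Discussion

For linear damage and group migration with finite mean, the optimality equation is solved by the two series (3.5). The second series shows that the critical number, as a function of the saving, does not depend on the direction of migration. For a given total migration rate, this function is smallest for the simple symmetrical process. Thus the process solved in [5] is an extreme case of the whole family.

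When the catastrophe rate is bounded, the invariance need not be exact at equal prices, but the discrepancy is bounded uniformly in the price. When catastrophes are instantaneous, it is exact. Linearity of the damage is what produces the vector $\mathbf 1$ on both sides of the products in (3.5), and we make no claim about other damage functions.
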